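# Additive Causal Bandits Need Almost Global Interventions

Claude

*Autonomous unpublished manuscript*

## Abstract

In the additive causal bandit problem of Malek, Aglietti, and Chiappa, a learner who observes only an outcome must find the best intervention on $K$ variables with an unknown causal graph. Polynomially many samples suffice when all $K$ variables can be set at once. We determine how far this requirement can be relaxed. Suppose the outcome has at most $s$ parents and each experiment sets at most $m\ge s$ variables, so the optimal intervention is feasible. Under mild conditions on the parameters, we show that the minimax sample complexity is, up to polynomial factors,
$$\exp\left(\Theta\left(\frac{s}{\log m}\Big(1-\frac mK\Big)\log\frac Km\right)\right).$$
In particular, a learner who controls 99% of the variables needs $\exp(\Theta(s/\log K))$ samples. For $s\gg\log^2K$, polynomially many samples suffice exactly when the uncontrolled fraction of variables is $O(\log K/\sqrt s)$. Both consequences hold for binary variables, even without outcome noise. The lower bound uses a system in which every variable appears to have the same additive effect. The upper bound uses an elimination algorithm that tests many causal hypotheses in superposition.

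## 1 Introduction

Is an experiment that fixes 99% of a system's variables nearly as good as one that fixes all of them? If not, how many variables can be left alone? We study these questions in the causal bandit problem (Lattimore et al., 2016), where a learner intervenes on variables $X_1,\dots,X_K$ to find the intervention that maximizes the mean of an outcome $Y$.

Malek et al. (2023) considered an unknown graph and a learner who sees only $Y$. They showed that the general problem is exponentially hard in the number $s$ of parents of $Y$, but that their MODL algorithm needs only polynomially many samples when $Y$ is additive in its parents. MODL makes *global interventions*, which set all $K$ variables and so disable every mechanism except that of $Y$. They suggested budgeted variants, in the spirit of Nair et al. (2021), as a further direction. We keep their model and allow at most $m$ variables to be set in each round.

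The closest work is by Shahverdikondori et al. (2026), who studied interventions of size $m$ without additivity. For variables with $M$ values and $m\ge s$, they obtained the regret of a bandit with $M^s\binom Ks/\binom ms$ arms, together with a lower bound that matches for large $M$. Their hard outcomes reward a single joint assignment, which additivity excludes. Peng and Yang (2026) studied sparse additive outcomes with experiments of limited size and obtained tight polynomial rates. In their model, untouched variables stay at a baseline, whereas in a causal model they can react to the intervention.

Such reactions can conceal a parent. If $Y=X_1+X_2$ and $X_2=1-X_1$, then setting $X_1$ alone does nothing to $Y$. Cancellation of this kind is well known in causal discovery (Uhler et al., 2013), and Mazaheri et al. (2026) related it to the intervention size needed to identify a graph. It does not obviously make our problem hard. Nothing can cancel the topologically last parent, so one might hope to find that parent, fix it, and repeat.

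Section 2 states our characterization, which shows that no such strategy is efficient. Section 3 gives the lower bound. Its main idea is that the uncontrolled parents can make *every* variable imitate the last parent, in the full distribution of $Y$. Section 4 gives an algorithm with a matching exponent. For comparison, one could run MODL on random sets of $m$ variables until one contains all the parents. This takes at least $(K/m)^s$ attempts on average, so it tolerates an uncontrolled fraction of only $O(\log K/s)$. The correct threshold is $\log K/\sqrt s$.

Several tools are borrowed. Steering a random process from a subset of its steps is the subject of discrete control processes (Lichtenstein et al., 1989) and $p$-tampering attacks (Mahloujifar et al., 2018). Our lower bound also uses reflection coupling (Lindvall, 1992) and coalescence from all starting states (Propp and Wilson, 1996). Our algorithm combines version-space elimination (Littlestone, 1988), posterior sampling (Russo and Van Roy, 2016), and a hybrid argument.

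## 2 Additive Causal Bandits with Partial Interventions

This section defines the problem and states the main result. All omitted proofs are in Appendix A.

**Notation.** We write $[n]=\{1,\dots,n\}$, and logarithms are natural unless marked. The letters $c,C$ denote positive constants that may change between occurrences. We set
$$p=m/K,\qquad \alpha=1-p,\qquad h=\alpha\log(1/p),$$
so that $\alpha^2\le h\le\alpha^2/p$.

### 2.1 Problem Formulation

The variables $X_1,\dots,X_K$ take values in $\mathcal X=\{0,\dots,M-1\}$. Together with $Y$, they follow an unknown acyclic structural causal model. As in Malek et al. (2023), latent confounders are allowed among the $X_k$, but not between $Y$ and its ancestors.

**Assumption 2.1 (Additive outcome).** For an unknown set $P$ of at most $s$ parents,
$$Y=f_0+\sum_{k\in P}f_k(X_k)+\eta.$$
The noise $\eta$ is independent, centered, and 1-sub-Gaussian, and $f_0+\sum_k f_k(x_k)\in[0,1]$ for every $x$.

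An *action* is a vector $z\in(\mathcal X\cup\{*\})^K$. It sets $X_k=z_k$ when $z_k\ne *$ and leaves $X_k$ *free* otherwise. It is *feasible* if it sets at most $m$ variables. Let $\mu(z)=\mathbb E[Y\mid \mathrm{do}(z)]$. We always assume $1\le s\le m\le K$, so a feasible action attains the optimum $\mu^*=f_0+\sum_k\max f_k$.

The learner knows $K,M,s,m$. In each round it chooses a feasible action and observes one sample of $Y$ and nothing else. It is $(\epsilon,\delta)$-PAC if, on every instance, it returns a feasible $\hat z$ with $\mu(\hat z)\ge\mu^*-\epsilon$ with probability at least $1-\delta$. Let $N^*$ be the least worst-case expected number of samples of an $(\epsilon,1/4)$-PAC learner. By convention, every learner takes at least one sample.

### 2.2 The Price of Partial Interventions

**Theorem 2.2.** Fix $M\ge2$ and $\gamma\in(0,1)$. Suppose that $\max\{2,s^{1+\gamma},\log K\}\le m\le K$, and that $M\ge4$ or $m\ge\gamma K$. Then, for $\epsilon\le1/100$,
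$$K^{-C}\exp\left(\frac{c\,sh}{\log m}\right)\le N^*\le\left(\frac K\epsilon\right)^{C}\exp\left(\frac{C\,sh}{\log m}\right),$$
where $c,C$ depend only on $M$ and $\gamma$.

**Corollary 2.3.** Fix $M\ge2$, $\gamma\in(0,1)$, and $\epsilon=1/100$. Along any sequence of parameters with $s\le K^{1-\gamma}$ and $s/\log^2K\to\infty$,
$$N^*=K^{O(1)}\quad\text{if and only if}\quad 1-\frac mK=O\left(\frac{\log K}{\sqrt s}\right).$$

For example, take binary variables and $s=\sqrt K$. Leaving $K^{3/4}$ variables free keeps the problem polynomial, while leaving $K^{4/5}$ free raises the sample complexity to $\exp(\Theta(K^{1/10}/\log K))$.

## 3 Partial Interventions Are Exponentially Hard

**Theorem 3.1.** There are absolute constants $c,p_0>0$ such that the following hold for $s\le m<K$ and $\epsilon\le1/100$.

(a) If $M\ge2$, then
$$N^*\ge\frac cK\exp\left(\frac{c\,\alpha^2s}{\log(2m/(\alpha s))}\right).$$

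(b) If $M\ge4$ and $p\le p_0$, then
$$N^*\ge\frac cK\exp\left(\frac{c\,hs}{\log(m/s+\log(1/p))}\right).$$

Both bounds hold for any fixed, known law of $\eta$, including $\mathcal N(0,1)$ and $\eta=0$.

The parents in our construction track the difference between the outcome they have produced and a target outcome that does not depend on the instance. We call this difference the *ledger*. Layers of parents with decreasing weights shrink the ledger, and a final layer settles it exactly. The difficulty is that a mechanism sees only the values of earlier variables, and not which of them the learner set.

### 3.1 The Construction

**Parameters.** Let $q=1$ in case (a) and $q=\lceil18\log(1/p)\rceil$ in case (b), where we take $p_0\le1/2$. Define
$$B=\frac{m+sq}{\alpha s},\qquad J=\lceil2\log_2B\rceil+20,\qquad n=3\left\lfloor\frac{s}{3(J+1)}\right\rfloor,\qquad a=\left\lfloor\frac{\alpha n}{1000}\right\rfloor.$$
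Let $\Lambda=\alpha^2s/(J+1)$ in case (a) and $\Lambda=hs/(J+1)$ in case (b). It suffices to prove $N^*\ge(c/K)e^{c\Lambda}$.

If $a<2$, then $\alpha s/(J+1)\le2003$. Hence $\Lambda\le2003\log K$, and the bound is trivial for small $c$. We therefore assume $a\ge2$, which gives $n\ge2000$, $n\ge s/(2(J+1))$, and $a\ge\alpha n/2000$. Since $2^J/(J+1)\ge2^{J/2}\ge1024B$, we have
$$m+sq\le8a2^J.\tag{1}$$

**The outcome.** Let $s'=n(J+1)\le s$, and choose a uniformly random sequence $k_1,\dots,k_{s'}$ of distinct indices. We call $X_{k_t}$ *parent $t$*. Divide the sequence into consecutive layers of size $n$, numbered $J,J-1,\dots,0$ in that order. Parent $t$ in layer $j$ has weight
$$\theta_t=1+\sigma_t2^j.$$
In layer 0, we set $\sigma_t=0$. In every other layer, parent $t$ has a sign $\sigma_t$ and a threshold $b_t$, chosen as follows.

- In case (a), they are independent and uniform on $\{-1,0,1\}$ and $\{-3,\dots,3\}$, respectively.
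- In case (b), the signs repeat the pattern $-1,0,1$, and $b_t=0$.

These choices form the random instance $I$, which is fixed across rounds. With $\ell(x)=\mathbf 1\{x\notin\{0,*\}\}$, define
$$\Sigma=\sum_{t=1}^{s'}\theta_t\,\ell(X_{k_t}),\qquad Y=\frac12+\frac{\Sigma}{8n2^J}+\eta.\tag{2}$$
Assumption 2.1 holds because $\sum_t|\theta_t|\le4n2^J$.

**The latent variables.** In each round, draw independent pairs $\omega_t=(\zeta_t,\chi_t)$, where $\zeta_t\sim\mathrm{Bin}(q,1/2)$ and $\chi_t\sim\mathrm{Unif}[0,1)$ are independent. For $x\in\{1,\dots,M-1\}$, let
$$U_t(x)=\mathbf 1\{(\chi_t+x/3)\bmod 1<\zeta_t/q\}.$$
Parent $t$ is *ready* if $U_t(x)=1$ for some $x$. In case (a), this has probability $1/2$. In case (b), it holds whenever $\zeta_t\ge q/3$, so it fails with probability at most $e^{-q/18}\le p$.

**The mechanisms.** A free non-parent takes the value 0. Let $A=\sum_{k\notin P}\ell(X_k)$ and $F_t=\mathbf 1\{X_{k_t}\ne0,\ U_t(X_{k_t})=0\}$. The ledger is
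$$R_0=-A-\sum_{t=1}^{s'}\zeta_t,\qquad R_t=R_{t-1}+\theta_t\ell(X_{k_t})-2F_t.\tag{3}$$
Its *closing time* $\tau$ is the first $t\ge s'-n$ with $R_t=8a$, or $\infty$ if there is none. Parent $t$ is *called* according to the following rules.

- In a layer $j\ge1$, it is called if $\theta_t>0$ and $R_{t-1}\le b_t$, or if $\theta_t<0$ and $R_{t-1}>b_t$. As an exception, the parents of weight 3 in layer 1 are never called.
- In layer 0, it is called if $t\le\tau$.

A free parent that is ready and called takes the least value $x\ge 1$ with $U_t(x)=1$. Every other free parent takes the value 0. Each parent is thus a function of the latent variables, the non-parents, and the earlier parents, so the model is acyclic.

### 3.2 Simulating the Outcome

Fix a feasible action $z$, and call a parent *available* if it is free and ready. A free parent always has $F_t=0$. Consequently, $F_t$ depends only on $z_{k_t}$ and $\omega_t$, and not on the ledger. With $\xi_t=\theta_t\ell(z_{k_t})-2F_t$, the recursion becomes
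$$R_t=R_{t-1}+\xi_t+\theta_t\mathbf 1\{t\text{ is available and called}\}.\tag{4}$$
If $\ell(z_{k_t})=0$, then $\xi_t=0$. Otherwise, in layer $j$,
$$\xi_t=\sigma_t2^j+2U_t(z_{k_t})-1.\tag{5}$$

Let $\mathcal E$ be the event that the following three conditions hold.

- **(E1)** Every layer $j\ge1$ has at least $17a$ available parents of each sign $-1,0,1$. Layer 0 has at least $17a$ available parents.
- **(E2)** Within every layer $j$, all prefix sums of the $\xi_t$ have absolute value at most $a2^j$.
- **(E3)** Running (4) through layer 1 gives the same final value from every integer starting value in $[-16a,16a]$.

The first two conditions ensure that the ledger closes.

**Lemma 3.2.** Under (E1) and (E2), the ledger enters each layer $j$ with $|R|\le8a2^j$, and $\tau\le s'$.

Closing is not enough by itself. The initial value $R_0$ involves all the $\zeta_t$, so $\tau$ could be correlated with later noise, and this correlation could reveal the instance. Condition (E3) erases the dependence on $R_0$.

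**Lemma 3.3.** Define
$$\Sigma_0(z)=8a+\sum_{k=1}^K\ell(z_k)+\mathrm{Bin}(s'q,1/2).$$
Let $d_I(z)$ be the total variation distance between $\Sigma_0(z)$ and $\Sigma$ under action $z$ in instance $I$. Then $d_I(z)\le\mathbb P(\mathcal E^c\mid I)$.

**Lemma 3.4.** For every fixed feasible $z$, we have $\mathbb P(\mathcal E^c)\le CKe^{-c\Lambda}$, where the probability is over $I$ and the latent variables.

Thus, for exponentially many rounds, the system behaves as though each of the $K$ variables had the same small positive effect. Theorem 3.1 follows by coupling the learner to one that interacts with $\Sigma_0$.

**Remark 3.5 (Latent variables are not essential).** If $s\le K/4$, one extra value per variable removes all latent confounding, at the cost of replacing $c/K$ by $K^{-C}$. Add a value $0'$ that the rules above treat as 0, and let free non-parents be independent and uniform on $\{0,0'\}$. Read $(\omega_t)_t$ from a table indexed by the values of the non-parents. The entries of the table are drawn independently as part of the instance.

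A feasible action leaves $r\ge\alpha K\ge\Lambda$ variables free. At least $r/2$ of them are non-parents, except with probability $e^{-r/12}$. The new law of $\Sigma$ is then the empirical distribution of at least $2^{r/2}$ independent draws from the old law. The old law has at most $K^C$ atoms, so Cauchy–Schwarz bounds the expected total variation error by $K^C2^{-r/4}$. Hence $\mathbb E\,d_I(z)\le K^Ce^{-c\Lambda}$, and the proof of Theorem 3.1 applies.

## 4 Superposed Window Elimination

Our algorithm rests on two observations. First, acyclicity guarantees a short *window* of parents whose combined effect is too large for later parents to cancel. Second, only a limited number of false windows can show a comparable effect together, since their effects would add up to more than the range of $\mu$.

Assume $m\ge C_0s$ for a sufficiently large absolute constant $C_0$, and let $\epsilon,\delta\in(0,1)$. Other constants in this section may depend on $M$. Set
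$$d=\left\lfloor\frac m{16s}\right\rfloor,\qquad D=\left\lfloor\log_{16}\frac d{128}\right\rfloor,\qquad Q=16^D,\qquad L=\left\lceil\frac sD\right\rceil,$$
as well as $\epsilon_0=\epsilon/(8s)$ and $g=\epsilon_0/(16sQ)$. Then $D\ge\max\{1,c\log(m/s)\}$ and $d\ge128Q$.

**Hypotheses and Windows.** A *hypothesis* $H$ is an ordered list of at most $s$ distinct variables. It assigns each listed variable a best value $x_k^+$, a worst value $x_k^-$, and a weight $\hat w_k\in g\mathbb Z_{\ge0}$, with total weight at most 2. The set $\mathcal H$ of hypotheses satisfies $\log|\mathcal H|\le Cs\log(K/\epsilon)$.

Let $w_k=\max f_k-\min f_k$, so that $\sum_kw_k\le1$. The true hypothesis $H^*$ lists $P$ in topological order, with a maximizer and a minimizer of each $f_k$, and with $w_k$ rounded up to the grid. A hypothesis does not describe the mechanisms of the $X_k$.

Given a set $S$, let $T_H$ be the total weight of the variables that $H$ lists outside $S$. Split these variables into $D$ consecutive, possibly empty, blocks of size at most $L$. Let $T_j$ be the weight of blocks $j,\dots,D$, with $T_{D+1}=0$. The *window* $W_H$ is the first block $j$ with $T_{j+1}\le T_j/16$, and $W_H'$ is the union of the later blocks. This block has $T_j\ge T_H/Q$. Writing $\hat w(W)=\sum_{k\in W}\hat w_k$, we obtain
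$$\tfrac12\hat w(W_H)-2\hat w(W_H')\ge\tfrac{11}{32}T_j\ge\frac{11T_H}{32Q}.\tag{6}$$

**Randomized Designs.** If $\alpha\le1/100$, let $\beta=16\max\{\alpha,1/(100\sqrt s)\}$ and $p'=1-\beta/4$. Otherwise, let $\beta=1/2$ and $p'=p/8$. Define the following distributions on $\mathcal X\cup\{*\}$, where $\delta_x$ is a point mass:
$$\bar\nu=(1-p')\delta_*+p'\,\mathrm{Unif}(\mathcal X),\qquad \nu_x=\tfrac\beta4\delta_*+\beta\delta_x+\left(1-\tfrac{5\beta}4\right)\mathrm{Unif}(\mathcal X).$$
Each gives $*$ probability at most $2\beta$.

Let $|S|\le m/2$. A *design* is a product distribution on actions that sets $S$ to 0, uses distributions of the form $\nu_x$ on at most $dL$ other coordinates, and uses $\bar\nu$ on the rest. If a sampled action is infeasible, we instead play $z^S$, which sets $S$ to 0 and leaves everything else free. Let $\tilde G(\pi)$ be the resulting mean outcome under design $\pi$.

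**Lemma 4.1.** A design produces an infeasible action with probability at most $\beta/(32Q)$. Moreover, there is $\kappa$ with $\log\kappa\le C(h+1/s)$ such that $\sum_y\nu(y)^2/\nu'(y)\le\kappa$ for all $\nu,\nu'\in\{\bar\nu\}\cup\{\nu_x:x\in\mathcal X\}$.

### 4.1 Deriving the Elimination Rule

Let $\mathcal V$ be the set of surviving hypotheses. Let $S$ consist of the variables listed by at least a $2s/m$ fraction of $\mathcal V$, so that $|S|\le m/2$. Let $v$ be a median of $T_H$ over $\mathcal V$, and define
$$\mathcal V^-=\{H\in\mathcal V:T_H\le v\},\qquad \mathcal V^+=\{H\in\mathcal V:T_H\ge v\}.$$
Each of these sets contains at least half of $\mathcal V$.

Draw $H_1,\dots,H_d$ independently and uniformly from $\mathcal V^+$. A variable is *owned* by the least $j$ such that $W_{H_j}$ contains it. For $0\le i\le d$, the design $\pi^i$ gives a variable $k$ owned by $j$ the distribution $\nu_{x_k^+}$ if $j\le i$, and $\nu_{x_k^-}$ if $j>i$. Here the values $x_k^\pm$ come from $H_j$. Unowned variables outside $S$ have distribution $\bar\nu$.

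The sequence $\pi^0,\dots,\pi^d$ thus flips one window at a time. Define the *score* of $H\in\mathcal V^+$ by
$$\Delta(H)=\frac1d\sum_{i=1}^d\mathbb E\big[\tilde G(\pi^i)-\tilde G(\pi^{i-1})\,\big|\,H_i=H\big].$$

**Lemma 4.2.** Suppose $v>\epsilon_0$, and let $u=\beta v/(32Q)$.

(i) If $H^*\in\mathcal V^-$, then the average score over $\mathcal V^+$ is at most $u$.

(ii) If $H^*\in\mathcal V^+$, then $\Delta(H^*)\ge8u$.

A large average score therefore refutes all of $\mathcal V^-$, and a small average score refutes a definite fraction of $\mathcal V^+$. Because windows are short, one batch of samples estimates every score.

**Lemma 4.3.** With $O(\kappa^Lu^{-2}\log(2|\mathcal H|/\delta'))$ samples, one can compute estimates $\hat\Delta(H)\in[-1,1]$ that, with probability at least $1-\delta'$, are within $u$ of $\Delta(H)$ for all $H\in\mathcal V^+$.

### 4.2 The Algorithm

**Algorithm 1 (Superposed window elimination).** Start with $\mathcal V=\mathcal H$, and repeat the following phase until $\mathcal V$ is empty.

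1. Compute $S$, $v$, $\mathcal V^-$, and $\mathcal V^+$.
2. If $v\le\epsilon_0$:
   - For each $k\in S$ and $x\in\mathcal X$, estimate to accuracy $\epsilon_0$ the mean of $z^S$ with coordinate $k$ changed to $x$.
   - Save the *candidate* action that sets each $k\in S$ to its empirically best value and leaves the rest free.
   - Delete $\mathcal V^-$.
3. If $v>\epsilon_0$:
   - Estimate all scores to accuracy $u=\beta v/(32Q)$.
   - If the average estimate exceeds $2u$, delete $\mathcal V^-$.
   - Otherwise, delete every $H\in\mathcal V^+$ with $\hat\Delta(H)<7u$.

Finally, estimate the mean of each candidate to accuracy $\epsilon/4$, and return the empirically best one.

**Theorem 4.4.** For $C_0s\le m\le K$, Algorithm 1, with $\delta$ divided among its estimates, is $(\epsilon,\delta)$-PAC. It uses at most
$$\left(\frac K\epsilon\right)^C\exp\left(\frac{C\,sh}{\log(m/s)}\right)\log\frac2\delta$$
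samples, where $C$ depends only on $M$.

## 5 Discussion

Additivity does not by itself remove the exponential hardness found by Malek et al. (2023). Once the number of parents exceeds order $\log^2K$, a polynomial guarantee also requires interventions that are almost global. Corollary 2.3 determines the permitted number of free variables up to a constant factor.

The lower bound relies on two features of their model: only $Y$ is observed, and the mechanisms among the $X_k$ are unrestricted. It does not apply to learners who measure the free variables, or to graphs of bounded degree. The upper bound concerns samples only, since Algorithm 1 enumerates exponentially many hypotheses.

Some parameter ranges remain open. For $M\in\{2,3\}$ and $m=o(K)$, our exponents differ by a factor of $\log(K/m)$. Their logarithmic denominators can also differ when $m=s^{1+o(1)}$ or $m<\log K$.

## A Proofs

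We use the following standard facts (Hoeffding, 1963; Lugosi and Mendelson, 2019).

- **Chernoff bounds.** Let $Z$ be binomial or hypergeometric. If $\mathbb EZ\ge y$, then $\mathbb P(Z<y/2)\le e^{-y/8}$. If $\mathbb EZ\le y$, then $\mathbb P(Z>2y)\le e^{-y/3}$.
- **Hoeffding bounds.** If $|Z|\le b$, then $\mathbb Ee^{\lambda Z}\le e^{\lambda\mathbb EZ+\lambda^2b^2/2}$. For $n$ independent centered variables bounded by $b$, some prefix sum exceeds $y$ in absolute value with probability at most $2e^{-y^2/(2nb^2)}$.
- **Median of means.** A mean can be estimated to accuracy $u\le1$ with failure probability $\delta'$ from $O(Vu^{-2}\log(2/\delta'))$ samples, where $V\ge1$ bounds the variance.

### A.1 The Lower Bound

**Proof of Lemma 3.2.** By (1), $|R_0|\le m+sq\le8a2^J$. Suppose the ledger enters a layer $j\ge1$ with $|R|\le8a2^j$. We show that its exit value $R'$ satisfies $|R'|\le4a2^j$.

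Suppose first that $R'>3$. While the ledger exceeds 3, every parent of negative weight is called and no parent of positive weight is called. The negative weights have magnitude at least $2^{j-1}$. If the ledger exceeds 3 throughout the layer, including at entry, then
$$R'\le8a2^j-17a2^{j-1}+a2^j\le a2^j.$$
Otherwise, consider the last time at which the ledger is at most 3. Among the remaining parents of the layer, only the next can be called with a positive weight. The remaining $\xi_t$ sum to at most $2a2^j$. Since $a\ge2$,
$$R'\le3+(2^j+1)+2a2^j\le4a2^j.$$
The case $R'<-3$ is symmetric. It uses the parents of sign 1 when $j\ge2$, and the parents of sign 0 when $j=1$. In both cases their weight is at least $2^{j-1}$.

The ledger therefore enters layer 0 in $[-8a,8a]$, and its steps there lie in $\{-1,0,1\}$. If it never equals $8a$, then it stays below $8a$ and every parent in the layer is called. Its final value is then at least $-8a+17a-a=8a$, a contradiction. ∎

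**Proof of Lemma 3.3.** Fix $I$. We first show that
$$\zeta_t+2F_t\ \overset{d}{=}\ \zeta_t+\ell(z_{k_t}).\tag{7}$$
This is immediate if $\ell(z_{k_t})=0$. Otherwise, let $U=U_t(z_{k_t})$, so that $F_t=1-U$. Given $\zeta_t$, the bit $U$ has mean $\zeta_t/q$. Hence $(\zeta_t,U)$ has the joint law of the sum of $q$ fair bits and the first of these bits. Thus $\zeta_t=Z+U$, where $U$ is a fair bit independent of $Z\sim\mathrm{Bin}(q-1,1/2)$. Then $\zeta_t+2F_t=Z+(1-U)+1$, which proves (7).

On $\mathcal E$, the ledger closes, and every free parent after time $\tau$ equals 0. Summing (3) up to $\tau$ gives
$$\Sigma=8a+A+\sum_{t\le\tau}(\zeta_t+2F_t)+\sum_{t>\tau}\big(\zeta_t+\ell(z_{k_t})\big),\tag{8}$$
where $t$ ranges over $[s']$.

Now run a second copy of (4), with the same latent variables, starting from 0 at the beginning of layer 1. Let $\tau'$ be its closing time, and let $\Sigma'$ be the right side of (8) with $\tau'$ in place of $\tau$. By Lemma 3.2 and (E3), we have $\tau'=\tau$ and $\Sigma'=\Sigma$ on $\mathcal E$.

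The second copy does not use $R_0$, so the event $\{t\le\tau'\}$ is determined by $\omega_1,\dots,\omega_{t-1}$. By (7), the $t$th summand of $\Sigma'$ has law $\ell(z_{k_t})+\mathrm{Bin}(q,1/2)$ conditionally on these variables. It is also a function of $\omega_1,\dots,\omega_t$, so the summands are independent. Since $A=\sum_{k\notin P}\ell(z_k)$, the variable $\Sigma'$ has exactly the law of $\Sigma_0(z)$. ∎

**Proof of Lemma 3.4, case (a).** Let $r\ge\alpha K$ be the number of free variables.

*(E1).* A given layer has at least $\alpha n/2$ free parents, except with probability $e^{-\alpha n/8}$. Each of them is independently ready and of a prescribed admissible sign with probability at least $1/6$. Each count in (E1) is therefore at least $\alpha n/24\ge17a$, except with a further probability $e^{-\alpha n/96}$.

*(E2).* Condition on the indices $k_t$. By (5), the $\xi_t$ in layer $j$ are independent, centered, and bounded by $2^{j+1}$. The failure probability for that layer is at most $2e^{-a^2/(8n)}\le2e^{-c\alpha^2n}$.

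*(E3).* It suffices that every pair of copies started at adjacent integers in $[-16a,16a]$ merges. Fix such a pair, and write $R,R+1$ for its current values. The copies merge at parent $t$ if it is available, $\theta_t=\pm1$, and $b_t=R$. Otherwise they take the same step, which has size at most 3.

Reveal $(k_t,\sigma_t,b_t,\omega_t)$ one parent at a time in layer 1, without conditioning on the other layers. Set $\lambda=\alpha/200$. After $i$ steps, let $\Psi_i=e^{\lambda|R|}$ if the copies have not merged and at most $r/2$ revealed parents are free. Otherwise, let $\Psi_i=0$. Whenever $\Psi_i>0$, the next parent is free with conditional probability at least $\alpha/2$.

- If $|R|\le3$, the copies merge with probability at least $\frac\alpha2\cdot\frac12\cdot\frac23\cdot\frac17=\frac\alpha{42}$. The conditional mean of $\Psi_{i+1}$ is at most $e^{-\alpha/42+3\lambda}\Psi_i$.
- If $|R|\ge4$, the step cannot change the sign of $R$. The term $\xi_t$ is centered, and with probability at least $\frac\alpha2\cdot\frac12\cdot\frac13$ an available parent moves $R$ one unit toward 0. No available parent moves it away from 0. Hence $|R|$ has drift at most $-\alpha/12$, and the conditional mean of $\Psi_{i+1}$ is at most $e^{-\lambda\alpha/12+9\lambda^2/2}\Psi_i$.

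Both factors are at most $e^{-\lambda\alpha/20}$. Since $16a\le\alpha n/40$,
$$\mathbb P(\Psi_n>0)\le\mathbb E\Psi_n\le e^{16a\lambda-\lambda\alpha n/20}\le e^{-\alpha^2n/8000}.$$
As $n\le K/4$, the layer contains more than $r/2$ free parents with probability at most $e^{-r/12}$. A union bound over the $32a$ pairs and the $J+1$ layers gives $\mathbb P(\mathcal E^c)\le CKe^{-c\alpha^2n}$. Finally, $\alpha^2n\ge\Lambda/2$. ∎

**Proof of Lemma 3.4, case (b).** Any $i$ specified parents are all set by $z$ with probability at most $p^i$. Readiness fails independently, with probability at most $p$ for each parent. Summing over which of the two causes applies to each parent, any $i$ specified parents are all unavailable with probability at most $(2p)^i$.

Here $a\ge n/4000$. For sufficiently small $p_0$, a given layer therefore has more than $a/2$ unavailable parents with probability at most
$$2^n(2p)^{a/2}\le p^{n/16000}\le e^{-c\Lambda}.$$

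Suppose that no layer has more than $a/2$ unavailable parents. Then (E1) holds because $n/3-a/2\ge17a$. Condition (E2) holds because layer $j$ has at most $a/2$ nonzero $\xi_t$, each of size at most $2^{j+1}$.

For (E3), divide layer 1 into consecutive triples, whose weights are $-1,1,3$. Consider adjacent copies $R,R+1$ entering a triple of available parents. They merge if $R\in\{0,1\}$, and otherwise $|R|$ decreases by 1. Any other triple increases $|R|$ by at most 9. If the copies never merge, then $n/3-a/2\le16a+9a/2$. This contradicts $n\ge1000a$. ∎

**Proof of Theorem 3.1.** By Lemmas 3.3 and 3.4, $\mathbb E\,d_I(z)\le\rho:=CKe^{-c\Lambda}$ for every feasible $z$. Consider an $(\epsilon,1/4)$-PAC learner that uses at most $N\ge1$ samples in expectation on every instance. It takes more than $8N$ samples with probability at most $1/8$.

Run a second copy of the learner, replacing $\Sigma$ in (2) by $\Sigma_0(z)$. This simulated run is independent of $I$. Give both runs the same internal randomness and outcome noise, and couple $\Sigma$ and $\Sigma_0$ maximally while their histories agree. Since the simulated actions are independent of $I$, the runs separate within $8N$ rounds with probability at most $8N\rho$. For the same reason, the probability that the simulated run returns an action $\hat z$ with $d_I(\hat z)>1/100$ is at most $100\rho$.

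By (1), we always have $\Sigma_0(z)\le8a+m+sq\le16a2^J\le0.016\,n2^J$. Thus $d_I(\hat z)\le1/100$ implies $\mu(\hat z)\le1/2+0.012$.

On the other hand, at least $n/4$ parents in layer $J$ have sign 1, except with probability at most $1/8$. This follows from Chebyshev's inequality in case (a) and is certain in case (b). On that event $\mu^*\ge1/2+1/32$, so such a $\hat z$ is not $\epsilon$-optimal. Therefore
$$\tfrac34\le\tfrac18+8N\rho+100\rho+\tfrac18,$$
which gives $N\ge1/(216\rho)$. ∎

### A.2 The Upper Bound

**Proof of Lemma 4.1.** Suppose $\alpha\le1/100$. At least $K/2$ coordinates are independently free with probability $\beta/4$. The expected number of free variables is thus at least $\beta K/8\ge2\alpha K$, and infeasibility has probability at most $e^{-\beta K/64}$. Since $\beta\ge0.16/\sqrt K$, $Q\le K$, and $K\ge C_0$, this is at most $\beta/(32Q)$.

The coordinate distributions agree at $*$, give every other value mass at least $0.8/M$, and have pairwise squared Euclidean distance at most $2\beta^2$. We may take $\kappa=1+3M\beta^2$, and $\beta^2\le C(h+1/s)$.

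Now suppose $\alpha>1/100$. At most $|S|+dL\le9m/16$ coordinates do not use $\bar\nu$. Among the others, the number that are set is binomial with mean at most $m/8$. Infeasibility therefore has probability at most $e^{-m/24}\le1/(64m)\le\beta/(32Q)$.

Every atom of every coordinate distribution has mass at least $p/(8M)$, so we may take $\kappa=8M/p$. Here $h\ge10^{-4}$ and $\log(1/p)\le100h$, so $\log\kappa\le Ch$. ∎

**Proof of Lemma 4.2.** Let $T=\sum_{k\in P\setminus S}w_k\le T_{H^*}$. Let $G(\pi)=\mathbb E_{z\sim\pi}\mu(z)$, with no replacement of infeasible actions. Any two actions that set $S$ to 0 have means within $T$ of each other. Lemma 4.1 therefore gives
$$|\tilde G(\pi)-G(\pi)|\le\frac{\beta T}{32Q}.\tag{9}$$
By additivity,
$$G(\pi)=f_0+\sum_{k\in P}\left(\sum_{x\in\mathcal X}\pi_k(x)f_k(x)+\pi_k(*)\,\phi_k(\pi)\right),\tag{10}$$
where $\phi_k(\pi)\in[\min f_k,\max f_k]$ is the mean of $f_k(X_k)$ when $X_k$ is left free. Because $\pi$ is a product distribution and the model is acyclic, $\phi_k(\pi)$ depends only on the marginals of the variables preceding $X_k$ in topological order.

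(i) The designs $\pi^0$ and $\pi^d$ have the same probabilities $\pi_k(*)\le2\beta$. For each parent outside $S$, the first term in (10) changes by at most $\beta w_k$, and the second by at most $2\beta w_k$. With (9), this gives $\tilde G(\pi^d)-\tilde G(\pi^0)\le4\beta T$. The average score telescopes to
$$\frac1d\,\mathbb E\big[\tilde G(\pi^d)-\tilde G(\pi^0)\big]\le\frac{4\beta v}{d}\le u.$$

(ii) Condition on $H_i=H^*$, and write $W=W_{H^*}$ and $W'=W_{H^*}'$. The designs $\pi^{i-1}$ and $\pi^i$ differ only on $W$. We compare their terms in (10).

- Parents in $S$, and parents preceding $W$, contribute no change.
- Each parent in $W'$ contributes a change of at least $-2\beta w_k$.
- For $k\in W$, the second term changes by at least $-\beta w_k/4$. The first term increases by $\beta w_k$ if $i$ owns $k$, and is otherwise unchanged.

A variable outside $S$ is listed by less than a $4s/m$ fraction of $\mathcal V^+$. Hence $i$ owns each $k\in W$ with probability at least $1-4sd/m\ge3/4$. It follows that
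$$\mathbb E\big[G(\pi^i)-G(\pi^{i-1})\mid H_i=H^*\big]\ge\beta\left(\tfrac12w(W)-2w(W')\right).$$
Replacing $w$ by $\hat w$ costs at most $\beta sg/2=\beta\epsilon_0/(32Q)$, and $\epsilon_0\le T_{H^*}$. Combining this with (6) and (9), and averaging over $i$, gives
$$\Delta(H^*)\ge(11-1-2)\frac{\beta T_{H^*}}{32Q}\ge8u.\qquad∎$$

**Proof of Lemma 4.3.** To collect one sample, draw $i$ uniformly from $[d]$, and draw $H_j$ for all $j\ne i$. Let $\pi^{-i}$ be the design $\pi^i$ formed with an empty window in position $i$. Draw $z\sim\pi^{-i}$, play it (or $z^S$ if it is infeasible), and observe $Y$. For each $H\in\mathcal V^+$, form $\pi^i$ and $\pi^{i-1}$ with $H_i=H$, and compute
$$Z_H=Y\,\frac{\pi^i(z)-\pi^{i-1}(z)}{\pi^{-i}(z)}.$$
All three designs have the same support, so $\mathbb EZ_H=\Delta(H)$.

Both $\pi^i$ and $\pi^{i-1}$ differ from $\pi^{-i}$ on at most $L$ coordinates. By Lemma 4.1, each of the two nonnegative likelihood ratios has second moment at most $\kappa^L$. Since $\mathbb E[Y^2\mid z]\le2$, we have $\mathbb EZ_H^2\le4\kappa^L$. Apply the median of means, take a union bound over $H$, and clip the estimates to $[-1,1]$. ∎

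**Proof of Theorem 4.4.** *Sample count.* A phase that deletes $\mathcal V^-$ removes at least half of $\mathcal V$. In any other phase, let $y$ be the deleted fraction of $\mathcal V^+$. Then $2u\ge7u(1-y)-y$, so $y\ge5u/(1+7u)\ge2u$.

Every phase thus removes at least a fraction $u_0=\beta\epsilon_0/(32Q)\ge(\epsilon/K)^C$ of $\mathcal V$, whether or not its estimates are accurate. The number of phases is at most
$$\Phi=1+\lceil u_0^{-1}\log|\mathcal H|\rceil\le(K/\epsilon)^C.$$
Allow failure probability $\delta/(\Phi+1)$ in each phase and in the final comparison. The total number of samples is then at most $(K/\epsilon)^C\kappa^L\log(2/\delta)$. Since $h\le\log K$,
$$L\log\kappa\le C\left(\frac sD+1\right)\left(h+\frac1s\right)\le\frac{C\,sh}{\log(m/s)}+C\log K.$$

*Correctness.* With probability at least $1-\delta$, all estimates have their stated accuracy. By Lemma 4.2, Step 3 then never deletes $H^*$. Hence $H^*$ is deleted in Step 2, in a phase with $\sum_{k\in P\setminus S}w_k\le\epsilon_0$.

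Fix $k\in P\cap S$ in that phase. The mean of the action that tests value $x$ is the sum of $f_k(x)$, a constant independent of $x$, and a term in $[0,\epsilon_0]$. The selected value of $f_k$ is therefore within $3\epsilon_0$ of its maximum. The candidate is within $3s\epsilon_0+\epsilon_0\le\epsilon/2$ of $\mu^*$, and the final comparison loses at most a further $\epsilon/2$. ∎

### A.3 The Characterization

**Proof of Theorem 2.2.** If $m\ge C_0s$, the upper bound follows from Theorem 4.4 and $\log(m/s)\ge\frac\gamma{1+\gamma}\log m$. Otherwise $s^\gamma<C_0$, so $s$ is bounded. It then suffices to estimate the means of the at most $(KM)^s$ actions that set exactly $s$ variables.

If $\alpha<1/(2\sqrt s)$, then $sh\le1$ and the lower bound is trivial. Otherwise, $1/\alpha\le2\sqrt m$ and $\log K\le m$, so both denominators in Theorem 3.1 are $O(\log m)$. If $p\ge\min\{p_0,\gamma\}$, apply part (a) and $\alpha^2\ge ph$. In the remaining case $M\ge4$, and part (b) applies. ∎

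**Proof of Corollary 2.3.** If $m<K$, then $\alpha\ge1/K$, so Theorem 3.1(a) gives $\log N^*\ge c\alpha^2s/\log K-C\log K$. A polynomial bound on $N^*$ therefore forces $\alpha=O(\log K/\sqrt s)$.

Conversely, this condition implies $\alpha\to0$. Eventually we have $m\ge C_0s$, $h\le2\alpha^2$, and $\log(m/s)\ge c\log K$. Theorem 4.4 then gives $N^*=K^{O(1)}$. ∎
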